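# Sharp Finite-Sample Guarantees for High-Dimensional DML from Mean-Square Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence bands based on debiased machine learning (DML) rest on a Gaussian approximation to the sup-$t$-statistic. The finite-sample guarantee of Quintas-Martínez (2022) for this approximation treats standard errors as known and imposes envelope and eigenvalue conditions. We give a guarantee for the cross-fitted statistic with estimated standard errors. It needs mean-square rates for the learners, coordinatewise fourth moments, and correlations bounded away from $\pm1$, but no envelope for the scores or the regression errors. For $p$ treatment effects, the regression error costs $\sqrt{\log p}$ times its rate, against $\log p$ from existing arguments, while the error in the Riesz representer costs $\log p$ times its rate. Lower bounds show that both orders, and that of the bias term, are sharp. We also bound the coverage error of a fully feasible band.

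## 1 Introduction

Empirical studies often report many causal parameters at once, such as the effects of one program on thousands of outcomes. DML (Chernozhukov et al., 2018) lets the researcher adjust for covariates with flexible learners and still use Gaussian critical values. For parameters of the form
$$\theta_{0j}=\mathrm E[m_j(W,\gamma_{0j})],\qquad j=1,\dots,p,$$
it combines an estimate of the regression $\gamma_{0j}$ with an estimate of a Riesz representer $\alpha_{0j}$. The resulting joint bands are asymptotically valid under suitable conditions (Belloni et al., 2018). Their accuracy at a given sample size depends on the Kolmogorov distance between the sup-$t$-statistic and a Gaussian maximum.

When $p=1$, Chernozhukov, Newey and Singh (2023) bound this distance through the root mean-square errors $\mathcal R_n(\hat\gamma)$ and $\mathcal R_n(\hat\alpha)$; see Qiu (2025) for randomized trials. The work closest to ours is Theorem 2.3 of Quintas-Martínez (2022), which allows large $p$. It uses the true standard errors, a nonsingular correlation matrix, and envelopes over all $p$ scores and estimation errors. Its bound contains a term of order $1/\log n$, and the paper leaves estimated standard errors open.

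The case of known nuisance functions has advanced considerably since then. Chernozhukov, Chetverikov, Kato and Koike (2026a; henceforth CCKK) obtain the rate $\log^{3/2}(ep)/\sqrt n$ for bounded vectors with any correlation matrix; see also Lopes and Masini (2026). CCKK (2026b) refine it when correlations stay away from $\pm1$. Chang et al. (2025), Su and Zhao (2026) and Das (2026) treat self-normalized sums of independent vectors, the last two under coordinatewise moments.

These results do not control the nuisance errors, which are dependent across folds. The usual remedy is to bound the remainder uniformly over $j$ and then apply anti-concentration. With cross-fitting, bounded scores, bounded nuisance errors and $L=\log(epn)$, this remedy and the sharp central limit theorem give the order
$$\frac{L^{3/2}}{\sqrt n}+\sqrt{nL}\,\mathcal R_n(\hat\gamma)\mathcal R_n(\hat\alpha)+L\,\mathcal R_n(\hat\alpha)+L\,\mathcal R_n(\hat\gamma).\tag{1}$$
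This is the best guarantee we can extract from existing work. We improve on it in three ways.

1. **Mean-square rates suffice.** With estimated standard errors, no envelope is needed for the regression errors. The same claim is false with the true standard errors, where the approximation can break down once $p\gg L/\mathcal R_n(\hat\gamma)^2$.
2. **The regression error is cheaper.** For treatment effects, the last term of (1) becomes $\sqrt L\,\mathcal R_n(\hat\gamma)$.
3. **The resulting nuisance terms are sharp.** Each of the three is attained by explicit learners. The correlation condition cannot be dropped.

The main new tool, Lemma B.2, controls the remainder only at coordinates near the maximum. It builds on several known ideas: softmax weights (Chernozhukov, Chetverikov and Kato, 2013), integration by parts for Gibbs measures (Talagrand, 2011), and the concentration inequality method of Chen and Shao (2007). We also borrow the deletion of large summands from Jing, Shao and Wang (2003) and implicit smoothing from Lopes (2022). We claim no novelty for the case of known nuisance functions.

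**Notation.** We write $\|\cdot\|_q$ for the $L^q(P)$ norm, $\|\cdot\|_\infty$ for the sup norm of a function or vector, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the number of folds $K$ and the constant $\kappa$ below.

## 2 Many Linear Functionals of Regressions

Let $Z_i=(Y_i,W_i)$, $i\le n$, be i.i.d. copies of $Z=(Y,W)\sim P$. The outcomes $Y=(Y_1,\dots,Y_p)$ need not be distinct. Let $\Gamma$ be a closed linear space of square-integrable functions of $W$, let $\gamma_{0j}$ be the projection of $Y_j$ on $\Gamma$, and let $\theta_{0j}=\mathrm E[m_j(W,\gamma_{0j})]$.

**Example 2.1** (Many treatments, outcomes or policies). Let $W=(D,X)$ consist of a discrete treatment and controls, with overlap, and let $\Gamma$ be unrestricted. Take $m_j(W,\gamma)=\sum_d c_j(d,X)\gamma(d,X)$ for known bounded weights $c_j$. This covers Examples 2.1–2.3 of Quintas-Martínez (2022).

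**Assumption 2.1** (Linearity and continuity). Each map $\gamma\mapsto m_j(W,\gamma)$ is linear, and $\|m_j(W,\gamma)\|_2\le\bar Q\|\gamma\|_2$ on $\Gamma$.

There is then a Riesz representer $\alpha_{0j}\in\Gamma$ with $\mathrm E[m_j(W,\gamma)]=\mathrm E[\alpha_{0j}\gamma]$ on $\Gamma$. Define
$$\psi_j(Z,\gamma,\alpha)=m_j(W,\gamma)+\alpha(W)\{Y_j-\gamma(W)\},\qquad \bar\psi_j=\frac{\psi_j(Z,\gamma_{0j},\alpha_{0j})-\theta_{0j}}{\sigma_j},$$
where $\sigma_j^2$ is the variance of $\psi_j(Z,\gamma_{0j},\alpha_{0j})$. Let $\Sigma$ be the covariance matrix of $(\bar\psi_j)_{j\le p}$, and let $G\sim\mathcal N(0,\Sigma)$.

Fix folds $I_1,\dots,I_K$, each of size at least $n/(2K)$. Under cross-fitting, $\hat\gamma_{jk},\hat\alpha_{jk}\in\Gamma$ are arbitrary measurable functions of the *off-fold data*, meaning the observations outside $I_k$ and any independent randomization. Put $\hat\psi_{ij}=\psi_j(Z_i,\hat\gamma_{jk},\hat\alpha_{jk})$ for $i\in I_k$, and
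$$\hat\theta_j=\frac1n\sum_i\hat\psi_{ij},\qquad\hat\sigma_j^2=\frac1n\sum_i(\hat\psi_{ij}-\hat\theta_j)^2,\qquad T_j=\frac{\sqrt n(\hat\theta_j-\theta_{0j})}{\hat\sigma_j},\qquad T_j^\circ=\frac{\sqrt n(\hat\theta_j-\theta_{0j})}{\sigma_j}.$$
We read $0/0$ as $0$, and any other ratio with denominator zero as $\pm\infty$.

**Assumption 2.2** (Moments and correlations). For all $j$ and all $l\ne j$:

(i) $\mathrm E[(Y_j-\gamma_{0j}(W))^2\mid W]\le\bar\sigma^2$;

(ii) $\sigma_j\ge\sigma_{\min}>0$ and $|\Sigma_{jl}|\le1-\kappa$, where $\kappa\in(0,1]$;

(iii) $\mathrm E[\bar\psi_j^4]\le b_n^2$.

**Remark 2.1** (On the correlation gap). The bound on $|\Sigma_{jl}|$ follows from $\lambda_{\min}(\Sigma)\ge\kappa$, but it also permits singular $\Sigma$.

**Assumption 2.3** (Nuisance estimators). Almost surely, for all $j,k$,
$$\|\hat\gamma_{jk}-\gamma_{0j}\|_2\le\mathcal R_n(\hat\gamma),\qquad\|\hat\alpha_{jk}-\alpha_{0j}\|_2\le\mathcal R_n(\hat\alpha),\qquad\|\alpha_{0j}\|_\infty\vee\|\hat\alpha_{jk}\|_\infty\le\bar\alpha.$$

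The next assumption is optional. It always holds in Example 2.1, where $\alpha_{0j}(d,x)=c_j(d,x)/\mathrm P(D=d\mid X=x)$.

**Assumption 2.4** (Treatment effect structure). There is a function $X$ of $W$ such that, for all $j$: $\gamma_{0j}(W)=\mathrm E[Y_j\mid W]$; $m_j(W,\gamma_{0j})$ is a function of $X$; and $\mathrm E[m_j(W,\gamma)-\alpha_{0j}(W)\gamma(W)\mid X]=0$ for every $\gamma\in\Gamma$.

Our bounds use the standardized rates
$$r_\gamma=\frac{(\bar Q+3\bar\alpha)\mathcal R_n(\hat\gamma)}{\sigma_{\min}},\qquad r_\alpha=\frac{\bar\sigma\,\mathcal R_n(\hat\alpha)}{\sigma_{\min}},\qquad r_\times=\frac{\sqrt n\,\mathcal R_n(\hat\gamma)\mathcal R_n(\hat\alpha)}{\sigma_{\min}},$$
and the Lindeberg-type number
$$\zeta_n=\min\Big\{z>0:\ \max_j\mathrm E\big[\bar\psi_j^2\,1\{|\bar\psi_j|>z\sqrt n\}\big]\le z^2\Big\}.$$
We always have $\zeta_n\le b_n^{1/2}n^{-1/4}$. It is $O(n^{-1/2})$ for uniformly bounded scores and $O(n^{-1/2}\log n)$ for uniformly sub-exponential scores.

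**Theorem 2.1.** *Suppose the estimators are cross-fitted and Assumptions 2.1–2.3 hold. Then, for every $L\ge\log(ep)$,*
$$\varrho_n:=\sup_{t\in\mathbb R}\Big|\mathrm P\big(\max_j|T_j|\le t\big)-\mathrm P\big(\max_j|G_j|\le t\big)\Big|\le C\{\Delta(L)+e^{-L}\},$$
*where*
$$\Delta(L)=\underbrace{\frac{b_nL^{3/2}}{\sqrt n}+\sqrt L\,\zeta_n}_{\rm(A)}+\underbrace{\sqrt L\,r_\times}_{\rm(B)}+\underbrace{L\,r_\alpha+L^{\iota}\,r_\gamma}_{\rm(C)}.$$
*Here $\iota=1/2$ under Assumption 2.4, and $\iota=1$ otherwise. If $\lambda_{\min}(\Sigma)\ge\kappa$, then $\zeta_n$ may be replaced by $b_n\log n/\sqrt n$, here and in the results below.*

*Proof.* See Appendix A.2. We indicate where the terms come from. Term (A) is the normal approximation error of a truncated oracle score, and (B) is the bias. For (C), we weight each coordinate by its proximity to the maximum; the weights have bounded total mass. Under the law tilted by one weight, that coordinate's remainder has standard deviation of order $r_\gamma+r_\alpha$. Its mean moves by at most a multiple of $\sqrt L$ times the largest covariance between the score error and an oracle score. Under Assumption 2.4 the regression error does not contribute to this covariance to first order. Anti-concentration multiplies both effects by $\sqrt L$. Finally, one arbitrarily large score raises the square of a self-normalized sum by at most one, which is why no envelope is needed. ∎

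**Remark 2.2** (Reading the bound). The choice $L=\log(epn)$ makes $e^{-L}$ negligible. Under the eigenvalue condition, (A) is then of order $b_n\log^{3/2}(pn)/\sqrt n$.

The smaller exponent $\iota$ matters when the regression is learned more slowly than the representer. In an experiment with known propensity score, $r_\alpha=r_\times=0$. If $r_\gamma=n^{-s}$ with $s\le1/6$ and $b_n$ is bounded, then (1) needs $\log p=o(n^s)$, whereas Theorem 2.1 needs only $\log p=o(n^{2s})$.

If Assumption 2.3 fails with probability at most $\epsilon$ in each fold, add $K\epsilon$ to the bound. This follows by replacing the estimators with the truth on the failure events.

We next return to the statistic $T^\circ$ of Quintas-Martínez (2022), allowing partial or no sample splitting. Write
$$\delta_j(\gamma,\alpha)=\{\psi_j(\cdot,\gamma,\alpha)-\psi_j(\cdot,\gamma_{0j},\alpha_{0j})\}/\sigma_j.$$

**Assumption 2.5** (Envelope and entropy). Let $K\ge1$. The estimators may use the whole sample, but $\delta_j(\hat\gamma_{jk},\hat\alpha_{jk})$ lies in a pointwise measurable class $\mathcal F_{jk}$ determined by the off-fold data. Every member of $\mathcal F_{jk}$ is $\delta_j(\gamma,\alpha)$ for a pair in $\Gamma^2$ obeying the bounds of Assumption 2.3. The classes share a nonrandom envelope $F$, and one of the following holds.

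(i) Each class has at most $N$ members. Put $V=V'=\log N$.

(ii) For some $v_n\ge1$ and $a_n\ge e$, each class can be covered by $(a_n/\varepsilon)^{v_n}$ balls of $L^2(Q)$-radius $\varepsilon\|F\|_{L^2(Q)}$, for all $\varepsilon\in(0,1]$ and finitely discrete $Q$. Put $V=v_n\log(na_n)$ and $V'=V+\log(ep)$.

**Theorem 2.2.** *Suppose Assumptions 2.1–2.3 and 2.5 hold. Let $L=\log(ep)$ and $0<M\le\sqrt{n/L}$. Then*
$$\begin{aligned}\sup_t\Big|\mathrm P\big(\max_jT_j^\circ\le t\big)-\mathrm P\big(\max_jG_j\le t\big)\Big|\le C\Big\{&\Delta(L)+\sqrt{LV}(r_\gamma+r_\alpha)+MV'\sqrt{L/n}\\&+nP(F>M)+nP\big(\max_j|\bar\psi_j|>\sqrt{n/L}\big)\Big\}.\end{aligned}$$
*The same bound holds for maxima of absolute values.*

*Proof.* See Appendix A.3. Truncation at the level $M$ takes the place of self-normalization. ∎

**Remark 2.3** (On entropy and sample splitting). The entropy here is that of a single coordinate, and pure cross-fitting has $V=V'=0$. In Quintas-Martínez (2022) the entropy is that of a class pooled over $j$. Remark 2.6 there proposes $v_n=1$ and $a_n=e$ under pure splitting, which would give $\sqrt L(r_\gamma+r_\alpha)$. However, the pooled class still has $p$ members, so that argument yields $L(r_\gamma+r_\alpha)$. The smaller order is in fact false for $r_\alpha$ (Theorem 3.1). Our results establish it for $r_\gamma$ under Assumption 2.4.

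To obtain a feasible band we must estimate $\Sigma$. Mean-square rates do not control sample covariances uniformly over $j$, so we use a median of group estimates (see Lugosi and Mendelson, 2019). Let $L=\log(epn)$, and split $I_1$ into $\lceil24L\rceil$ groups of the largest possible equal size. Let $\hat C_{jl}$ be a median of the within-group sample covariances of $(\hat\psi_{ij},\hat\psi_{il})$. Let $\hat\Sigma$ be a correlation matrix nearest in $\|\cdot\|_{\max}$ to $(\hat C_{jl}/(\hat C_{jj}\hat C_{ll})^{1/2})_{j,l}$, or the identity if this is undefined. Let $\hat c_q$ be the $q$-quantile of the sup norm of a $\mathcal N(0,\hat\Sigma)$ vector.

**Corollary 2.3** (Coverage of the feasible band). *Under the assumptions of Theorem 2.1,*
$$\sup_{0<q<1}\Big|\mathrm P\big(|\hat\theta_j-\theta_{0j}|\le n^{-1/2}\hat\sigma_j\hat c_q\ \text{ for all }j\big)-q\Big|\le C\Delta(\log(epn)).$$

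## 3 Lower Bounds

All examples in this section are randomized experiments with $p$ Gaussian outcomes and $K=2$ equal folds. They satisfy Assumption 2.4, and $\bar Q,\bar\alpha,\bar\sigma,\sigma_{\min}^{-1},b_n$ are bounded by absolute constants. Throughout, $L=\log(ep)$.

**Theorem 3.1.** *There are absolute constants $c,m_0>0$ and examples with $\lambda_{\min}(\Sigma)\ge1/2$ such that the following hold.*

*(i) For any $p$ and $0<r\le c/\sqrt L$: $\mathcal R_n(\hat\gamma)=r$, $\mathcal R_n(\hat\alpha)=0$, and $\liminf_n\varrho_n\ge c\sqrt L\,r$.*

*(ii) For $p=m^{10}$, $m\ge m_0$ and $0<r\le c/L$: $\mathcal R_n(\hat\gamma)=0$, $\mathcal R_n(\hat\alpha)=2r$, and $\liminf_n\varrho_n\ge cLr$.*

*(iii) For any $p$ and $0<r\le c/\sqrt L$: $\mathcal R_n(\hat\gamma)=\mathcal R_n(\hat\alpha)=(2r)^{1/2}n^{-1/4}$, and $\liminf_n\varrho_n\ge c\sqrt L\,r$.*

*The same statements hold with $T^\circ$ in place of $T$.*

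*Proof.* See Appendix A.5. ∎

In each case only one term of $\Delta(L)$ survives as $n\to\infty$. The lower bounds therefore match Theorem 2.2 up to constants, and they match Theorem 2.1 whenever $r\ge1/p$.

**Proposition 3.2** (Studentization and the gap are both needed). *Let $p\to\infty$ and $\sqrt L\,r\to0$. There are examples with $\mathcal R_n(\hat\gamma)=r$ and $\mathcal R_n(\hat\alpha)=0$ of the following two kinds.*

*(i) If $L^3/n\to0$ and $pr^2/L\to\infty$: $\Sigma$ is the identity and $\varrho_n\to0$, but the distance for $\max_j|T_j^\circ|$ tends to one.*

*(ii) If $p=m^2$ and $Lr\to\infty$: every assumption of Theorem 2.1 except the correlation gap holds, and $\lim_p\lim_n\varrho_n=1$.*

## 4 Conclusions

The mean-square rates that justify a DML confidence interval also justify a joint band for exponentially many parameters, at an explicit cost in $\log p$, when the usual estimated standard errors are used. For treatment effects the two nuisance functions play different roles. Apart from the product condition, the regression needs accuracy $o(1/\sqrt{\log p})$, while the Gaussian approximation needs accuracy $o(1/\log p)$ from the representer.

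Our constants are not explicit and may grow quickly with $K$ and $1/\kappa$. The correlation gap also excludes continua of parameters. Proposition 3.2(ii) shows that an extension to continua would have to account for the complexity of the nuisance errors among nearly identical scores.

## Appendix A: Proofs

### A.1 Preliminaries

Fix $L\ge\log(ep)$ and a number $\Delta\ge\Delta(L)$. Write $h=L^{-1/2}$ and $b=b_n\ge1$. We may assume $\Delta\le c_*$ for a sufficiently small $c_*=c_*(K,\kappa)$, since the upper bounds are otherwise trivial. Then $n$ is large and
$$b/\sqrt n\le\Delta h^3.\tag{2}$$
Cut each fold into two *blocks*, each of size at least $n/(5K)$.

For $y\in\mathbb R^p$, let $\tilde y=y$ in one-sided statements and $\tilde y=(y,-y)$ in two-sided statements. Its dimension $d$ is at most $e^L$. A star denotes the largest coordinate of a vector, as in $\tilde y^*$.

**The truncated oracle.** Let $z=\zeta_n$, or $z=h$ when $\zeta_n$ is replaced under the eigenvalue condition. In both cases $z\le h$. Define
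$$x_j=\bar\psi_j/\sqrt n,\qquad\xi_j=x_j1\{|x_j|\le z\}-\mathrm E[x_j1\{|x_j|\le z\}],\qquad S=\sum_i\xi(Z_i).$$
For a function $g$ of one observation, put
$$\mathsf s(g)=\sqrt n\|g\|_2,\qquad\mathsf c(g)=n\max_l|\mathrm E[g\xi_l]|,\qquad[g]=n|\mathrm Eg|+\mathsf s(g)+\sqrt L\,\mathsf c(g).$$
Then $[\,\cdot\,]$ is a seminorm, and
$$|\xi_j|\le2h,\qquad\mathsf s(\xi_j)\le1,\qquad\|\xi_j\|_4\le2\sqrt{b/n},\qquad\mathsf s(\xi_j\xi_l)\le4b/\sqrt n.\tag{3}$$

If $nP(O)\le1$, Hölder's inequality gives $n|\mathrm E\,g1_O|\le\mathsf s(g1_O)$ and $\mathsf c(g1_O)\le2b^{1/2}n^{-1/4}\mathsf s(g1_O)$. By (2),
$$[g1_O]\le4\,\mathsf s(g1_O)\qquad\text{whenever }nP(O)\le1.\tag{4}$$

Take $O=\{|x_j|>z\}$. Then $\mathsf s(x_j1_O)$ is at most $\zeta_n$ if $z=\zeta_n$, and at most $b\sqrt{L/n}$ if $z=h$. In both cases it is at most $\min(z,\Delta h)$, so $nP(O)\le1$. Since $x_j-\xi_j$ is $x_j1_O$ minus its mean, (4) gives the first bound below. The second follows by expanding $n\mathrm E[x_jx_l]$, where $\Sigma^\circ=\operatorname{Cov}(S)$:
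$$[x_j-\xi_j]\le4\Delta h,\qquad\|\Sigma^\circ-\Sigma\|_{\max}\le C\Delta h^2.\tag{5}$$

**Bounds on the score error.** Let $(\gamma,\alpha)\in\Gamma^2$ obey Assumption 2.3. Write $\delta=\delta_j(\gamma,\alpha)$, $\dot\gamma=\gamma-\gamma_{0j}$ and $\dot\alpha=\alpha-\alpha_{0j}$. Then
$$\sigma_j\delta=\{m_j(W,\dot\gamma)-\alpha_{0j}\dot\gamma\}+\dot\alpha(Y_j-\gamma_{0j})-\dot\alpha\dot\gamma.$$
The first two terms have mean zero. Hence $\sqrt n|\mathrm E\delta|\le r_\times$ and $\|\delta\|_2\le r_\gamma+r_\alpha$.

If $\iota=1$, then $|\mathrm E[\delta\bar\psi_l]|\le r_\gamma+r_\alpha\le\Delta h^2$. Under Assumption 2.4, the term in braces is a function of $W$ with mean zero given $X$. It is therefore orthogonal to both $m_l(W,\gamma_{0l})-\theta_{0l}$ and $\alpha_{0l}(Y_l-\gamma_{0l})$. Moreover,
$$|\mathrm E[\dot\alpha\dot\gamma\bar\psi_l]|\le\sqrt b\,\|\dot\alpha\dot\gamma\|_{4/3}\le(b\|\dot\alpha\dot\gamma\|_1\|\dot\alpha\dot\gamma\|_2)^{1/2}.$$
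Thus $|\mathrm E[\delta\bar\psi_l]|\le r_\alpha+(b\,r_\times r_\gamma/\sqrt n)^{1/2}\le2\Delta h^2$, by (2). In either case, using (5) to pass from $x_l$ to $\xi_l$,
$$\|\delta\|_2\le\Delta h,\qquad\max_l|\mathrm E[\delta\bar\psi_l]|\le2\Delta h^2,\qquad[\delta/\sqrt n]\le C\Delta h.\tag{6}$$

**Boundary events.** For a threshold $t$, an index $j\le d$ and $u\ge0$, let
$$E_j(u)=\{|\tilde S_j-t|\le u,\ \ \tilde S_j\ge\tilde S^*-u\}.$$
If exactly one of $\tilde S^*$ and $(\tilde S+\tilde R)^*$ exceeds $t$, then $E_j(|\tilde R_j|)$ occurs for some $j$. Indeed, take $j$ to be a maximizing coordinate of the vector whose maximum exceeds $t$.

### A.2 Proof of Theorem 2.1

Set $\Delta=\Delta(L)$. Replacing $L$ by $\min\{L,\log(ep/\Delta)\}$ increases $e^{-L}$ by at most $\Delta$. We may therefore assume
$$L\le\log(ep/\Delta).\tag{7}$$
Let $y_{ij}=(\hat\psi_{ij}-\theta_{0j})/(\sigma_j\sqrt n)$ and $U_j=\sum_iy_{ij}/(\sum_iy_{ij}^2)^{1/2}$. We first compare $\|U\|_\infty$ with $\|S\|_\infty$ at a threshold $t\in[0,2\sqrt L]$.

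**Deleting large errors.** On fold $k$ we have $y_{ij}=(\xi_j+e_{jk})(Z_i)$, where
$$e_{jk}=x_j-\xi_j+\delta_j(\hat\gamma_{jk},\hat\alpha_{jk})/\sqrt n.$$
This function is determined by the off-fold data, and $[e_{jk}]\le C\Delta h$ by (5) and (6). Let $O_{jk}=\{|e_{jk}|>h\}$, so that
$$nP(O_{jk})\le C\Delta^2\le1.\tag{8}$$
For coordinate $j$, delete every observation $i\in I_k$, $k\le K$, with $Z_i\in O_{jk}$. Let $N_j$ be the number deleted. Let $A_j$ and $V_j^2$ be the sum and the sum of squares of the remaining $y_{ij}$. The Cauchy–Schwarz inequality gives
$$U_j^2\le(A_j/V_j)^2+N_j.\tag{9}$$

**Bounds on the numerator and denominator.** Drop the indices $j,k$. The quantities $A_j-S_j$ and $t(V_j^2-1)$ are the sums over the sample of, respectively,
$$g=e-(\xi+e)1_O\qquad\text{and}\qquad g'=t\{(\xi^2-1/n)+2\xi g+g^2\}.$$
We have $|g|\le2h$, and $|\xi+e|\le3|e|$ on $O$. So (4) gives $[g]\le C\Delta h$. Also $|g'|\le Ch$, and (2), (3) and (5) give
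$$\begin{aligned}n|\mathrm Eg'|&\le t\{|\Sigma^\circ_{jj}-1|+2\mathsf c(g)+\mathsf s(g)^2\}\le C\Delta h,\\ \mathsf s(g')&\le t\{5b/\sqrt n+6h\,\mathsf s(g)\}\le C\Delta h,\\ \mathsf c(g')&\le t\{4b/\sqrt n+8\,\mathsf s(g)\,b/\sqrt n+2h\,\mathsf s(g)^2\}\le C\Delta h^2.\end{aligned}$$
Hence $[g']\le C\Delta h$.

**Comparison with the oracle.** Put $\rho=\min(1,1/t)$ and $v_j=|A_j-S_j|+t|V_j^2-1|$. Then $v_j+\rho N_j$ is at most a sum of $6K$ nonnegative terms. These are the absolute sums of $g$ and of $g'$ over each block, and $\rho$ times the number of deletions in each block.

Suppose $|U_j|>t\ge\|S\|_\infty$. For every integer $N\ge0$ we have $\sqrt{(t^2-N)_+}\ge(t-\rho N)_+$. So (9) gives $|A_j|\ge(t-\rho N_j)_+V_j$. Since $|V_j-1|\le|V_j^2-1|$,
$$t-v_j-\rho N_j\le|S_j|\le\|S\|_\infty\le t.$$

Suppose instead that $|S_j|=\|S\|_\infty>t\ge\|U\|_\infty$. Then either $N_j\ge1$, or $|A_j|\le tV_j$ and consequently $t<|S_j|\le t+v_j$.

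Take the largest of the $6K$ terms, except in the second case with $N_j\ge1$, where we take a block containing a deletion. It follows that, for some block and some signed coordinate $j$, one of two events occurs:

- $E_j(6Ku)$, where $u$ is the absolute block sum of $g$ or of $g'$;
- the block has $N\ge1$ deletions, and $\tilde S_j\ge\tilde S^*-6K\rho N$.

Lemma B.2, (8) and Lemma B.4 now give
$$\big|\mathrm P(\|U\|_\infty\le t)-\mathrm P(\|G\|_\infty\le t)\big|\le C\Delta+C\big\{\exp(C\Delta^2e^{C\sqrt L\rho})-1\big\}.\tag{10}$$

**Uniformity in the threshold.** If $p^{\kappa/8}<1/\Delta$, then (7) gives $L\le C\log(1/\Delta)$. Thus $e^{C\sqrt L}\le C'/\Delta$, and (10) is at most $C\Delta$ on all of $[0,2\sqrt L]$.

If $p^{\kappa/8}\ge1/\Delta$, then $L\le C\log p$. Let $t_0=\frac12\sqrt{\kappa\log p}$. On $[t_0,2\sqrt L]$ we have $\sqrt L\rho\le C$, so (10) is again at most $C\Delta$. Slepian's inequality, comparing $G$ with a vector whose correlations all equal $1-\kappa$, gives
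$$\mathrm P(\|G\|_\infty\le t_0)\le\bar\Phi(t_0)+\Phi(\sqrt{\log p})^p\le Cp^{-\kappa/8}\le C\Delta.$$
Monotonicity of distribution functions then covers $t<t_0$.

In both cases monotonicity covers $t>2\sqrt L$ at the additional cost $\mathrm P(\|G\|_\infty>2\sqrt L)\le e^{-L}$.

Finally, $|T_j|\le t$ if and only if $|U_j|\le t/\sqrt{1+t^2/n}$. For $t\le2\sqrt L$ the two thresholds differ by at most $4L^{3/2}/n$. By Lemma B.3(i) this costs $CL^2/n\le C\Delta$. Larger $t$ are again handled by monotonicity. ∎

### A.3 Proof of Theorem 2.2

Let $\Delta$ be the expression in braces. Outside an event of probability at most $\Delta$, we have $F(Z_i)\le M$ and $|x_j(Z_i)|\le h$ for all $i,j$. Then $T_j^\circ-S_j$ is the sum over the sample of the two functions
$$(x_j-\xi_j)1\{|x_j|\le h\}\qquad\text{and}\qquad\delta_j(\hat\gamma_{jk},\hat\alpha_{jk})1\{F\le M\}/\sqrt n.$$
The first is bounded by $3h$. The second belongs to $\mathcal G_{jk}=\{f1\{F\le M\}/\sqrt n:f\in\mathcal F_{jk}\}$, whose members are bounded by $M/\sqrt n\le h$ and satisfy $\mathsf s(g)\le r_\gamma+r_\alpha$. All these functions satisfy $[g]\le C\Delta h$, by (4)–(6).

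In case (i), split the sums into blocks. The largest absolute block sum is at least $|T_j^\circ-S_j|/(4K)$. The observation on boundary events in A.1, Lemma B.2(i) and Lemma B.4 complete the proof.

In case (ii) we use the following consequence of Talagrand's inequality and Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). Suppose a pointwise measurable class is bounded by $M$, has $L^2(P)$ norms at most $\sigma\le M$, and has uniform covering numbers at radius $\varepsilon M$ at most $(a/\varepsilon)^v$, with $a\ge e$ and $v\ge1$. Then, with probability at least $1-e^{-x}$, its empirical process based on $n$ observations is uniformly at most $C(\sigma\sqrt u+Mu/\sqrt n)$ in absolute value, where $u=v\log(aM/\sigma)+x$.

The class $\sqrt n\,\mathcal G_{jk}$ inherits the covering bound with the constant envelope $M$, as one sees by restricting $Q$ to $\{F\le M\}$. Choose within it an $L^2(P)$-net of radius $M/\sqrt n$ and log-cardinality at most $CV$. Apply the inequality, conditionally on the off-fold data, to differences of norm at most $M/\sqrt n$, with $x=L+\log n$. The means of these differences are controlled by $n|\mathrm Eg|\le C\Delta h$.

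With probability at least $1-K/n$, passing to the nets therefore changes every fold sum by at most
$$C\{\Delta h+M(V+L)/\sqrt n\}\le C\Delta h.$$
Treat this bound as the block sum of a constant function, and argue as in case (i). ∎

### A.4 Proof of Corollary 2.3

Let $\Delta=\Delta(L)$ and condition on the off-fold data for $I_1$. The groups are independent, with common size $m\ge cn/L$. After scaling and centering, the estimated scores are $\bar\psi_j+\delta_j$. Within one group:

- The average of $\bar\psi_j\bar\psi_l$ is within $b/\sqrt m$ of $\Sigma_{jl}$ in $L^1$.
- The average of $\delta_j\delta_l$ has $L^1$ norm at most $\Delta^2h^2$.
- We have $\|\delta_j\bar\psi_l\|_{4/3}\le\sqrt b\,\Delta h$. By (6) and the von Bahr–Esseen inequality, the average of $\delta_j\bar\psi_l$ has $L^1$ norm at most $2\Delta h^2+C\sqrt b\,\Delta h\,m^{-1/4}$.
- The product of the two sample means has $L^1$ norm at most $2/m+2\Delta^2h^2$.

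By (2), each bound is at most $C\Delta h^2$. So each scaled group covariance is within $C\Delta h^2$ of $\Sigma_{jl}$ with probability at least $3/4$. By Hoeffding's inequality, all the medians are this accurate except with probability at most $p^2e^{-3L}\le e^{-L}$.

On that event $\|\hat\Sigma-\Sigma\|_{\max}\le C\Delta h^2$. Lemma B.3(ii) then places $\hat c_q$ between the quantiles of $\|G\|_\infty$ of orders $q-C\Delta$ and $q+C\Delta$, where an order outside $(0,1)$ imposes no restriction. Apply Theorem 2.1 at these two nonrandom thresholds, and note that $e^{-L}\le\Delta$. ∎

### A.5 Proofs of Theorem 3.1 and Proposition 3.2

Let $D$ be a fair binary treatment independent of $X$. Put $A=2D-1$ and $m_j(W,\gamma)=\gamma(1,X)-\gamma(0,X)$, so that $\alpha_{0j}=2A$. The controls are a fair binary $X_0$ and standard normal $X_1,\dots,X_p$, all independent. Unless stated otherwise, the $Y_j$ are independent standard normal variables, independent of $W$. Then $\gamma_{0j}=0$, $\sigma_j=2$ and $\bar\psi_j=AY_j$.

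We use the following elementary fact. If the common probability of $m$ independent events rises from $1/(2m)$ to at least $(1+u)/(2m)$, with $0\le u\le1$, then the probability that none occurs falls by at least $u/(2e)$.

In parts (i) and (iii), choose $t$ with $2\bar\Phi(t)=1/(2p)$, so that $t>0.6$ and $t\asymp\sqrt L$. For a fixed $j$, let $S_k$ and $U_k$ be the sums of $AY_j$ and $AX_j$ over fold $k$, divided by $\sqrt{n/2}$. These are standard normal and independent, also across $j$. Put $S=(S_1+S_2)/\sqrt2$.

**Part (i).** Let $t'=t\sqrt{1+r^2}$, or $t'=t$ for $T^\circ$. Take $\hat\alpha_{jk}=\alpha_{0j}$ and
$$\hat\gamma_{jk}(d,x)=-r\,\epsilon_k\operatorname{sign}(U_{3-k})\,x_j.$$
Here the $\epsilon_k$ are conditionally independent random signs with means $\cos(\nu S_{3-k}/\sqrt2)$, and $\nu$ is chosen below. Then $\hat\sigma_j^2/\sigma_j^2\to1+r^2$ in probability, and $T_j^\circ=S+R$ with
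$$R=\frac r{\sqrt2}\operatorname{sign}(U_1U_2)\,(\epsilon_1|U_1|+\epsilon_2|U_2|).$$

Let $H_\pm(y)=\mathrm P(\,||U_1|\pm|U_2||>\sqrt2\,y)$. For $y>0$,
$$\mathrm P(R>y\mid S)=\mathrm P(R<-y\mid S)=\tfrac14(H_++H_-)(y/r)+\tfrac14\mathrm E[\epsilon_1\epsilon_2\mid S]\,(H_+-H_-)(y/r),$$
and $\mathrm E[\epsilon_1\epsilon_2\mid S]=\frac12\cos(\nu S)+\frac12e^{-\nu^2/2}$. If $\sin(\nu t')=1$, it follows that
$$\begin{aligned}\mathrm P(S+R>t')-\bar\Phi(t')&=\int_0^\infty\big\{\phi(t'-y)\mathrm P(R>y\mid S=t'-y)-\phi(t'+y)\mathrm P(R>y\mid S=t'+y)\big\}\,dy\\&=\frac{r\phi(t')}4\int_0^\infty\sin(\nu ry)(H_+-H_-)(y)\,dy+O(r^2t\,\phi(t')).\end{aligned}$$
The error term comes from replacing $\phi(t'\pm y)$ by $\phi(t')$. It uses $rt\le1$ and the Gaussian tails of $H_\pm$.

The function $H_+-H_-$ is nonnegative and not identically zero. So, for a small absolute $c_1$, the last integral is bounded away from zero when $\nu r\in[c_1,2c_1]$. For small $r$ this range contains a $\nu$ with $\sin(\nu t')=1$.

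The law of $S+R$ is symmetric, $\phi(t')\ge t\bar\Phi(t')$, and $\bar\Phi(t')\ge(1-Cr^2t^2)\bar\Phi(t)$. Hence $\mathrm P(|S+R|>t')\ge(1+crt)/(2p)$ when $rt$ is small. The elementary fact finishes the proof.

**Part (ii).** Index the outcomes by $a\le m$ and $j\le m^9$. Set $Y_{aj}=X_0\eta_a+(1-X_0)\eta_{aj}$, where the $\eta$'s are independent standard normal variables, independent of $W$. Then $\lambda_{\min}(\Sigma)=1/2$. Take $\hat\gamma=0$ and
$$\hat\alpha=2\sqrt2\,A\{X_0\cos\vartheta+(1-X_0)\sin\vartheta\},\qquad\vartheta=\pi/4+r.$$
Its $L^2$ error is at most $2r$. Both $T$ and $T^\circ$ converge in law to $(\eta_a\cos\vartheta+\eta_{aj}\sin\vartheta)_{a,j}$, and $\vartheta=\pi/4$ gives the law of $G$.

For fixed $a$, let $M_\pm=\max_j(\pm\eta_{aj})$. The probability that some coordinate in group $a$ exceeds $t$ in absolute value is
$$q(\vartheta)=\mathrm E\min\{1,\bar\Phi(x_+)+\bar\Phi(x_-)\},\qquad x_\pm=\frac{t-M_\pm\sin\vartheta}{\cos\vartheta}.$$
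Let $\nu=\sqrt{2\log m}$. For large $m$, the event $\Omega=\{M_+,M_-\in[2.9\nu,3.3\nu]\}$ fails with probability at most $3m^{-1.89}$. Choose $t$ with $q(\pi/4)=1/(2m)$. Then $3.8\nu\le\sqrt2\,t\le4.4\nu$, because $\bar\Phi(0.9\nu)\gg1/m\gg\bar\Phi(1.1\nu)$.

On $\Omega$ we have $x_\pm\ge\nu/2$ at $\pi/4$. Throughout $[\pi/4,\pi/4+r]$ we also have $x_\pm\ge0$ and
$$-\partial_\vartheta x_\pm=(M_\pm-t\sin\vartheta)/\cos^2\vartheta\ge\nu.$$
So on $\Omega$ each $\bar\Phi(x_\pm)$ grows by a factor of at least $1+r\nu^2/2$. By Hölder's inequality, the contribution of $\Omega^c$ changes by at most
$$Cr\,\mathrm E[(t+|M_+|+|M_-|)1_{\Omega^c}]\le Cr\nu m^{-3/2}.$$
Thus $q(\pi/4+r)\ge(1+crL)/(2m)$. Apply the elementary fact to the $m$ groups.

**Part (iii).** With $u=(2r)^{1/2}n^{-1/4}$, take $\hat\alpha_{jk}=\alpha_{0j}+u$ and $\hat\gamma_{jk}=-u\operatorname{sign}(S_{3-k})$. Then $|T_j|$ and $|T_j^\circ|$ both equal $|S|+r1\{S_1S_2>0\}+o_P(1)$. Since $\mathrm P(S_1S_2>0\mid S)\ge c$ for $|S|\ge1/2$, the limiting exceedance probability is at least
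$$2\bar\Phi(t)+2cr\phi(t)\ge(1+crt)/(2p).$$
The elementary fact again applies. ∎

**Proposition 3.2(i).** Let $H=10\sqrt{nL}$ and $\hat\gamma_{jk}(d,x)=H\,1\{\Phi(x_j)\le r^2/H^2\}$. Theorem 2.1 gives $\varrho_n\to0$. Independently across $j$, this indicator equals one for exactly one observation with probability at least $r^2/(200L)$. So, with probability tending to one, this happens for some $j$, and then $T_j^\circ$ differs from its oracle value by $10\sqrt L$. The oracle vector has the law of $G$, and $\mathrm P(\|G\|_\infty\le2\sqrt L)\to1$. Hence $\max_j|T_j^\circ|\ge8\sqrt L$ with probability tending to one.

**Proposition 3.2(ii).** Index the outcomes and Gaussian controls by $a,j\le m$. Take $Y_{aj}=\eta_a$ and $\hat\gamma_{aj}(d,x)=-rx_{aj}$. As $n\to\infty$, $T$ converges in law to $((\eta_a+r\eta_{aj})/\sqrt{1+r^2})_{a,j}$. Maximizing first over $a$ and then over $j$ shows that its sup norm exceeds $\max_a|\eta_a|+cr\sqrt L$ with probability tending to one as $m\to\infty$. The fluctuations of $\max_a|\eta_a|$ are of order $L^{-1/2}=o(r\sqrt L)$, which proves the claim. ∎

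## Appendix B: Auxiliary Results

We keep the setting of Appendix A.1. Put $\kappa'=\kappa/(10K)$. Let $a_0,\dots,a_3$ sum to one, with $a_i$ proportional to $(\kappa'/16)^i$, and set $\beta=60\sqrt L/(\kappa'a_3)$.

For $y\in\mathbb R^d$ and a nonnegative vector $\nu$ with coordinate sum $|\nu|\le1$, define
$$\pi_j(y)=\frac{e^{\beta y_j}}{\sum_le^{\beta y_l}},\qquad w_\nu(y)=\prod_j\pi_j(y)^{\nu_j}\le1.$$
The gradient of $\log w_\nu$ is $\beta(\nu-|\nu|\pi)$, and its Hessian is $-\beta^2|\nu|(\operatorname{diag}\pi-\pi\pi^\top)$. Consequently,
$$w_\nu(y+u)\le e^{2\beta\|u\|_\infty}w_\nu(y).\tag{11}$$
For $\|u\|_\infty\le2h$, with $\pi=\pi(y)$ and with $|u|$ and $u^2$ taken coordinatewise, Taylor's formula gives
$$\frac{w_\nu(y+u)}{w_\nu(y)}=1+O(\beta\langle\nu+\pi,|u|\rangle)=1+\beta\langle\nu-|\nu|\pi,u\rangle+O(\beta^2\langle\nu+\pi,u^2\rangle).\tag{12}$$

For a tuple $J=(j_1,\dots,j_\ell)$ with $1\le\ell\le3$, define
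$$\Psi_J=\sum_{j_0,\ j_{\ell+1},\dots,j_3}\big(\pi_{j_0}^{a_0}\pi_{j_1}^{a_1}\pi_{j_2}^{a_2}\pi_{j_3}^{a_3}+d^{-4}\big).$$
This is a positive combination of functions $w_\nu$, including $w_0=1$. Take $j_{\ell+1},\dots,j_3$ to be a maximizer of $y$, and use $\sum_{j_0}\pi_{j_0}^{a_0}(\pi^*)^{1-a_0}\ge\sum_{j_0}\pi_{j_0}=1$. This shows that
$$\Psi_J(y)\ge\exp\Big\{-\beta\sum_{i\le\ell}(y^*-y_{j_i})\Big\}.\tag{13}$$

**Lemma B.1** (Total weight and weighted anti-concentration). *Let $\Xi$ be either*

- *a sum of $m$ independent copies of $\tilde\xi$, with $n/(5K)\le m\le n$; or*
- *$\sqrt\vartheta\,\tilde G'$, where $\vartheta\in[1/3,1]$ and $G'$ is centered Gaussian with unit variances and correlations at most $1-\kappa/2$ in absolute value.*

*Let $y=x+\Xi$ for a fixed $x\in\mathbb R^d$. Then:*

*(i) For each $\ell\le3$, the sum of $\mathrm E\Psi_J(y)$ over all tuples of length $\ell$ is at most $32$.*

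*(ii) For all $J,j,t$ and $u\ge0$,*
$$\mathrm E[\Psi_J(y)1\{|y_j-t|\le u\}]\le C\beta(u+b/\sqrt n)\,\mathrm E\Psi_J(y).$$
*In the Gaussian case the term $b/\sqrt n$ can be omitted.*

*Proof.* By (5), $\Lambda=\operatorname{Cov}(\Xi)$ satisfies $|\Lambda_{jl}|\le1$, $\Lambda_{jj}\ge\kappa'$, and $\Lambda_{jj}-\Lambda_{jl}\ge\kappa'$ for $l\ne j$.

Consider the first case, and let $\Xi^+=\Xi+\tilde\xi$ include one more independent copy. The summands are bounded by $2h$, and each coordinate has variance at most $2$. Hence $\mathrm Ee^{\pm\sqrt L\,\Xi_j^+}\le e^{2.2L}$, which implies $\mathrm E(|\Xi_j^+|-7\sqrt L)_+\le d^{-4}$. For $w=w_\nu$, (12) gives $\mathrm Ew(y+\tilde\xi)\le(1+C\beta^2/n)\mathrm Ew(y)\le2\mathrm Ew(y)$. Therefore
$$\mathrm E[|\Xi_j^+|\,w(y+\tilde\xi)]\le14\sqrt L\,\mathrm Ew(y)+d^{-4}.\tag{14}$$

(i) By exchangeability, $\mathrm E[\Xi_j^+w(y+\tilde\xi)]=(m+1)\mathrm E[\tilde\xi_jw(y+\tilde\xi)]$. Expand the right side by (12). By (2) and (3), the remainder is at most $C\beta^2(b/\sqrt n)\mathrm Ew(y)\le\sqrt L\,\mathrm Ew(y)$ when $c_*$ is small. With all functions evaluated at $y$, we obtain
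$$\beta\,\mathrm E[w\,\langle\nu-|\nu|\pi,\Lambda_{j\cdot}\rangle]\le15\sqrt L\,\mathrm Ew+d^{-4}.\tag{15}$$

Take $w=\prod_{i\ge k}\pi_{j_i}^{a_i}$ and $j=j_k$, for some $0\le k\le3$. Since $\sum_{i>k}a_i\le\kappa'a_k/8$,
$$\langle\nu-|\nu|\pi,\Lambda_{j\cdot}\rangle\ge a_k\kappa'(1-\pi_j)-2\sum_{i>k}a_i\ge a_k\kappa'(3/4-\pi_j).$$
As $\beta a_k\kappa'\ge60\sqrt L$, (15) yields
$$\mathrm Ew\le2\,\mathrm E[w\pi_{j_k}]+d^{-4}\le2\,\mathrm E\Big[\pi_{j_k}\prod_{i>k}\pi_{j_i}^{a_i}\Big]+d^{-4}.$$
Let $M_k$ be the sum of $\mathrm Ew$ over $j_k,\dots,j_3$, and set $M_4=1$. Since $\sum_j\pi_j=1$, we have $M_k\le2M_{k+1}+1$. So $M_0\le31$. The constant terms in the $\Psi_J$ add one more.

(ii) It suffices to treat a single summand $\bar w=w_\nu+d^{-4}$. Let $\epsilon=2b/(\kappa'\sqrt n)$, and let $f(v)$ be $v-t$ clipped to $[-u-\epsilon,u+\epsilon]$. By exchangeability and centering,
$$\begin{aligned}\mathrm E[\Xi_j^+f(y_j+\tilde\xi_j)\bar w(y+\tilde\xi)]={}&(m+1)\,\mathrm E[\tilde\xi_j\{f(y_j+\tilde\xi_j)-f(y_j)\}\bar w(y)]\\&+(m+1)\,\mathrm E[\tilde\xi_jf(y_j+\tilde\xi_j)\{\bar w(y+\tilde\xi)-\bar w(y)\}].\end{aligned}$$
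By (14) and (12), respectively, the left side and the last term are at most $C\beta(u+\epsilon)\mathrm E\bar w(y)$ in absolute value. The first term on the right is at least
$$m\,\mathrm E[|\tilde\xi_j|\min(|\tilde\xi_j|,\epsilon)]\cdot\mathrm E[\bar w(y)1\{|y_j-t|\le u\}].$$
Its first factor is at least $\Lambda_{jj}-m\mathrm E|\tilde\xi_j|^3/(4\epsilon)\ge\kappa'/2$. This proves (ii).

In the Gaussian case, (14) holds without the extra summand, and integration by parts gives (15) directly. For (ii), take $\epsilon=0$ and use
$$\mathrm E[\Xi_jf\bar w]=\Lambda_{jj}\mathrm E[f'\bar w]+\mathrm E[f\langle\nabla\bar w,\Lambda_{j\cdot}\rangle].\qquad∎$$

**Lemma B.2** (Remainders near the maximum). *Let $B$ be a block of fold $k$. The classes $\mathcal G_j$ and sets $O_j$ below, $j\le d$, may depend on the off-fold data.*

*(i) Suppose each $\mathcal G_j$ has at most $N$ members, each satisfying*
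$$|g|\le H\le Ah\qquad\text{and}\qquad[g]+\mathsf s(g)\sqrt{\log N}+H\log N\le A\Delta h.$$
*Put $v_j=\max_{g\in\mathcal G_j}|\sum_{i\in B}g(Z_i)|$. Then $\mathrm P(\bigcup_jE_j(v_j))\le C\Delta$ for every threshold $t$, where $C$ may also depend on $A$.*

*(ii) Suppose $nP(O_j)\le\mu$, and let $N_j=\#\{i\in B:Z_i\in O_j\}$. For every $\rho\ge0$,*
$$\mathrm P\big(\exists j:\ N_j\ge1,\ \tilde S_j\ge\tilde S^*-\rho N_j\big)\le32\{\exp(C\mu e^{\beta\rho})-1\}.$$

*Proof.* Condition on the off-fold data throughout. Let $Q_j$ be the law of the fold with density proportional to $\Psi_j(\tilde S)$. By Lemma B.1(i), $\sum_j\mathrm E\Psi_j(\tilde S)\le32$.

Reveal the observations of $B$ one at a time. Under $Q_j$, the conditional density of $Z_i$ given the past, relative to $P$, is proportional to $f_i(\tilde\xi(\cdot))$, where
$$f_i(u)=\mathrm E[\Psi_j(\tilde S-\tilde\xi(Z_i)+u)\mid\text{past}].$$
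The function $f_i$ is a positive mixture of translates of functions $w_\nu$. By (11), the conditional density is therefore at most $C$. Multiply (12) by $g-\mathrm Eg$ and integrate. Using (2) and (3), we get
$$\big|\mathrm E_{Q_j}[g(Z_i)\mid\text{past}]\big|\le|\mathrm Eg|+\frac Cn\Big\{\beta\,\mathsf c(g)+\beta^2\frac b{\sqrt n}\mathsf s(g)\Big\}\le\frac{C[g]}n.\tag{16}$$

(i) By (13), the indicator of $E_j(v_j)$ is at most $e^{\beta v_j}\Psi_j(\tilde S)1\{|\tilde S_j-t|\le v_j\}$. Condition also on $B$, which fixes $v_j$, and apply Lemma B.1(ii) to the other block of the fold. Summing over $j$ gives
$$\mathrm P\Big(\bigcup_jE_j(v_j)\Big)\le C\beta\max_j\mathrm E_{Q_j}\big[(v_j+b/\sqrt n)e^{\beta v_j}\big].\tag{17}$$

Fix $j$ and let $s=\max_{g\in\mathcal G_j}\mathsf s(g)$. By (16), under $Q_j$ each block sum equals a martingale $M_g$ plus a term of size at most $C\Delta h$. The martingale increments are bounded by $2H$, and their conditional variances are at most $Cs^2/n$. Hence $\mathrm E_{Q_j}M_g^2\le Cs^2$, and $M=\max_g|M_g|$ satisfies
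$$\mathrm E_{Q_j}e^{\lambda M}\le2N\exp(C\lambda^2s^2e^{2\lambda H}),\qquad\lambda>0.$$

Write $\ell=\log(eN)$. The choice $\lambda=2\beta\ell$ and Jensen's inequality give $\mathrm E_{Q_j}e^{2\beta M}\le C$. The choice $\lambda=\min(\sqrt\ell/s,1/H)$ gives $(\mathrm E_{Q_j}M^2)^{1/2}\le C(s\sqrt\ell+H\ell)$, which is at most $C\Delta h$ if $N\ge2$. For $N=1$ the variance bound gives the same conclusion. By Cauchy–Schwarz, (17) is at most $C\beta\Delta h\le C\Delta$.

(ii) By (13), the probability is at most $32\max_j\mathrm E_{Q_j}[e^{\beta\rho N_j}1\{N_j\ge1\}]$. Under $Q_j$, each observation falls in $O_j$ with conditional probability at most $C\mu/n$. So $Q_j(N_j=i)\le(C\mu)^i/i!$. Sum over $i\ge1$. ∎

The next lemma is not new. The first bound in (i) is Nazarov's inequality, and CCKK (2026b) give a comparison inequality like (ii). We include a short proof of the form we use.

**Lemma B.3** (Gaussian bounds). *(i) The density $f$ of $\tilde G^*$ satisfies $f(t)\le C\sqrt L$ and $|t|f(t)\le CL$.*

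*(ii) If $G'\sim\mathcal N(0,\Sigma')$ for a correlation matrix with $\|\Sigma'-\Sigma\|_{\max}\le\kappa/2$, then*
$$\sup_t|\mathrm P(\tilde G'^*\le t)-\mathrm P(\tilde G^*\le t)|\le CL\|\Sigma'-\Sigma\|_{\max}.$$

*Proof.* Lemma B.1 and (13) give $f\le C\sqrt L$. For $|t|>2\sqrt L$, use $f(t)\le d\,\phi(t)$. This proves (i).

For (ii), we may assume by approximation that both matrices are nonsingular. Interpolate linearly between them, and let $y\in\mathbb R^d$ be the corresponding Gaussian vector, doubled in the two-sided case. By Plackett's identity, the derivative of $\mathrm P(y^*\le t)$ along the path is at most
$$\|\Sigma'-\Sigma\|_{\max}\sum_{j,l}f_{jl}(t,t)\,\mathrm P(y^*\le t\mid y_j=y_l=t)$$
in absolute value. The sum is over pairs belonging to distinct parameters, and $f_{jl}$ is the density of $(y_j,y_l)$.

If $|t|>2\sqrt L$, then $f_{jl}(t,t)\le Ce^{-t^2/2}\le Cd^{-2}$. Otherwise, (13) bounds each summand by $\chi(t,t)$, where
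$$\chi(u,u')=f_{jl}(u,u')\,\mathrm E[\Psi_{jl}(y)\mid y_j=u,\ y_l=u'].$$
The regression coefficients of any coordinate on $(y_j,y_l)$ are bounded by $C$. By (11), $\log\chi$ therefore varies by at most $C$ on a square of side $h$ around $(t,t)$. Hence $\chi(t,t)\le CL\iint\chi=CL\,\mathrm E\Psi_{jl}(y)$. Now apply Lemma B.1(i). ∎

**Lemma B.4** (Normal approximation of the truncated oracle). *We have* $\sup_t|\mathrm P(\tilde S^*\le t)-\mathrm P(\tilde G^*\le t)|\le C\Delta$.

*Proof when $z=\zeta_n$.* We use Theorem 3A, display (2.8), of CCKK (2026b). It concerns a sum of independent centered vectors $X_i\in\mathbb R^p$ with $\|X_i\|_\infty\le\epsilon$, where the sum has unit variances and correlations at most $1-c_0$ in absolute value. With $\ell=\log(ep)$, it bounds the distance over rectangles to the matching Gaussian law by
$$C_{c_0}\Big\{\ell^{3/2}\max_{j,k,l}\Big|\sum_i\mathrm E[X_{ij}X_{ik}X_{il}]\Big|+\ell^2\max_j\sum_i\mathrm EX_{ij}^4+\epsilon\sqrt\ell\Big\}.$$

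Apply this to the coordinates $S_j/\sqrt{\Sigma^\circ_{jj}}$ with $c_0=\kappa/2$. By (2), (3) and (5), the error is at most $C\Delta$. The standardized thresholds lie between $t$ and $t(1+C\Delta h^2)$, and the correlation matrix is within $C\Delta h^2$ of $\Sigma$. Lemma B.3 finishes this case.

*Proof when $z=h$ and $\lambda_{\min}(\Sigma)\ge\kappa$.* Let $I=(-\infty,t]$, or $I=[-t,t]$ with $t\ge0$ in the two-sided case. Let $\eta$ be an independent standard Gaussian vector in $\mathbb R^p$, and put $s_0=b/\sqrt n$. Conditionally on $\eta$, bound the boundary events of A.1 by (13) and Lemma B.1. This shows that adding $s_0\eta$ to $S$, or to $G$, changes the probability of $I^p$ by at most
$$C\beta\,\mathrm E[(s_0|\eta_1|+s_0)e^{\beta s_0|\eta_1|}]\le C\Delta.$$

Now replace the summands of $S+s_0\eta$ one at a time by independent copies of $G/\sqrt n$. At step $i$, let $y$ be the sum of $s_0\eta$, $i-1$ copies of $\xi$, and $n-i$ copies of $G/\sqrt n$. One of the two groups of copies has at least $n/3$ members. So Lemma B.1 applies to $\tilde y$ after conditioning on everything else. Also, $y$ has the law of $y'+s\eta$, with $y'$ independent of $\eta$ and
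$$s^2=s_0^2+\kappa(n-i)/n.$$
Put $H(u)=\mathrm P(y+u\in I^p)$ and $\lambda=12\beta+1/s$.

For $q\ge1$, $v\in\mathbb R$ and $\ell\in\{1,2,3\}$,
$$(1+|v|)^{\ell-1}\phi(v)\le Cq^\ell\,\mathrm Ee^{-q|\eta_1-v|}.\tag{18}$$
Indeed, the expectation is at least $\phi(v)\int_0^\infty e^{(|v|-q)x-x^2/2}dx$. This integral is at least $c/q$ always, and at least $ce^{|v|/2}$ when $|v|>2q$.

Given $y'$, the probability defining $H$ is a product over coordinates. Differentiate it along a tuple $J$ of length $\ell\le3$, and apply (18) with $q=\lambda s$ to each differentiated factor. This gives
$$|\partial_JH(u)|\le C\lambda^\ell\sum_{\text{signs}}\mathrm E\big[e^{-\lambda D}\,1\{y_l+u_l\in I\text{ for all }l\notin J\}\big].$$
Here $D$ is the sum of $|\pm(y_j+u_j)-t|$ over the distinct indices $j$ of $J$. Each such index has one sign, and only plus signs occur in the one-sided case.

Let $\tilde J$ be the signed tuple and $j$ its first entry. On the event in the display, $(\tilde y+\tilde u)^*\le t+D$, while each coordinate in $\tilde J$ is at least $t-D$. By (13), $\Psi_{\tilde J}(\tilde y+\tilde u)\ge e^{-6\beta D}$ there. Since $\lambda/2\ge6\beta$, (11) bounds the integrand by
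$$e^{2\beta\|u\|_\infty}\,\Psi_{\tilde J}(\tilde y)\,e^{-\lambda|\tilde y_j+\tilde u_j-t|/2}.$$
Integrate Lemma B.1(ii) over the window length, and use $\lambda b/\sqrt n\le C$. We obtain
$$|\partial_JH(u)|\le C\beta\lambda^{\ell-1}e^{2\beta\|u\|_\infty}\omega_J,\qquad\sum_J\omega_J\le32,$$
where $\omega_J=\sum_{\text{signs}}\mathrm E\Psi_{\tilde J}(\tilde y)$ does not depend on $u$.

For both $u=\xi$ and $u=G/\sqrt n$, we have $\mathrm E[e^{2\beta\|u\|_\infty}|u_j|^3]\le Cbn^{-3/2}$. For $\xi$ this follows from (3). For $G/\sqrt n$, use Cauchy–Schwarz and
$$\mathrm Ee^{4\beta\|G\|_\infty/\sqrt n}\le(2pe^{L/2})^{4\beta/\sqrt{nL}}\le C.$$
Taylor's formula and (5) now give
$$|\mathrm EH(\xi)-\mathrm EH(G/\sqrt n)|\le C\beta\lambda\,\frac{\Delta h^2}n+C\beta\lambda^2\frac b{n^{3/2}}.$$
Over the $n$ steps, $\sum\lambda\le Cn\beta$ and $\sum\lambda^2\le Cn(\beta^2+\log n)$. The total error is at most
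$$C\Delta+\frac{Cb}{\sqrt n}\big(L^{3/2}+\sqrt L\log n\big)\le C\Delta.\qquad∎$$
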